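# Handling Unseen Jobs in Learnware with an Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a learnware market may face a job that mixes the jobs of $C$ uploaded models with an unseen part. Existing guarantees need the mixture proportions, which are estimated under a separability assumption. We remove this assumption and determine how many labels are needed in its place. Suppose that an annotator can mark unseen samples, that the predictor class has finite graph dimension, and that the specifications approximately describe how each predictor behaves on the uploaded jobs. We prove that $O(C/\alpha^2)$ labels, chosen in one batch, give expected 0-1 risk at most $(1+\alpha)R^*+O((\epsilon+\sqrt C\Delta)/\alpha)$. Here $R^*$ is the best risk in the class, $\epsilon$ is the label error of the specifications, and $\Delta$ is the error due to approximate specifications and finite unlabeled data. The budget depends neither on the class nor on how small $R^*$ is. In the worst case, the order $C/\alpha^2$ is optimal, exactly $C$ labels are needed for a finite approximation ratio, and no budget polynomial in $C$ removes the factor $\sqrt C$. An oracle-efficient version uses the same budget and has a larger additive term. The main tool is a theorem that turns specifications and unlabeled data into a linear regression problem of dimension $O(C)$, without estimating any density.

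## 1 Introduction

A learnware is a pre-trained model together with a specification, which summarizes the job that the model was trained for (Zhou 2016; Zhou and Tan 2024). A market of learnwares promises that a user can solve her own job with much less supervision than training from scratch requires, and without seeing any developer's raw data. How much supervision does she still need?

Zhang et al. (2021) studied the case where the user's job is a mixture of $C$ uploaded jobs and an *unseen job* that no model covers. They estimate the mixture proportions from unlabeled data, and then train a selector that routes each sample to a model or rejects it. Their risk bound is for a surrogate loss and known proportions. Their estimate of the proportions requires each uploaded job to be separable from the rest of the mixture. Without labels some such assumption is unavoidable, since the unseen job may have the same inputs as an uploaded one. They leave the use of a label budget as an open issue.

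Known results do not settle this issue. If the learnwares are treated as sources for domain adaptation, $m$ random labels give excess risk of order $\sqrt{C/m}$, up to logarithms (Mansour et al. 2021). The budget then grows as the target error shrinks. General active learning pays for the dimension of the predictor class, and in the worst case also for the target error (Dasgupta 2005).

In this paper, we show that the label budget need not depend on either quantity. We keep the mixture assumption and allow all jobs to overlap arbitrarily. For any predictor class of finite graph dimension, the user can choose $O(C/\alpha^2)$ samples for annotation and obtain a predictor with

$$\mathbb E\,R(\hat h)\le(1+\alpha)R^*+O\big((\epsilon+\sqrt C\,\Delta)/\alpha\big).$$

The last term measures the errors of the specifications and of the unlabeled sample. It vanishes when the specifications are exact and unlabeled data are unlimited. In that limit, the excess risk improves from $\sqrt{C/m}$ to $R^*\sqrt{C/m}$, and $2C$ labels already give a constant-factor approximation. We prove worst-case lower bounds for the order $C/\alpha^2$, for the threshold $m=C$, and for the factor $\sqrt C$.

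If the densities of the jobs were known, the conditional label probabilities would be linear in the mixture proportions, and active linear regression would apply. A specification gives much less than a density. It gives approximate averages of the predictors, and these say nothing about the label of an individual sample. Our main technical result is that such averages nevertheless determine $O(C)$ linear features that can replace the densities, simultaneously for every labeling consistent with the market.

## 2 Preliminary

This section states the known results that we use. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\Pi_V$ for the orthogonal projector onto $V$, and $\mathbf 1_s$ for a standard basis vector. The letter $c$ denotes absolute constants.

**Graph Dimension.** The graph dimension of a class $\mathcal H$ of maps $\mathcal X\to\mathcal Y$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H$. We use two standard facts, under the usual measurability conditions (Boucheron, Bousquet, and Lugosi 2005).

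- For a set family of VC dimension $d$ and $n$ i.i.d. samples, with probability $1-\delta$, all empirical frequencies are within $c\sqrt{(d+\log(2/\delta))/n}$ of their probabilities.
- For graph dimension $d\ge1$ and $n\ge2$, empirical risk minimization (ERM) has expected risk at most twice the best risk in the class plus $cd\log(n)/n$.

**Active Least Squares.** A vector can be fitted in a known subspace from few of its coordinates.

**Lemma 1** (Dolbeault and Chkifa 2023). *Let $V$ be a subspace of a Euclidean coordinate space with $\dim V\le r$, and let $m\ge r$. A polynomial-time randomized procedure, given only $V$ and $m$, selects at most $m$ coordinates. From these coordinates of any fixed vector $b$, it computes $v_0\in V$ with*

$$\mathbb E\|b-v_0\|^2\le(1+\Gamma_m)\operatorname{dist}(b,V)^2,\qquad \Gamma_m=\Big(1-\sqrt{\tfrac r{m+1}}\Big)^{-2}.$$

This is inequality (2) of their Theorem 1.1 with $\kappa=0$, which has the smaller quantity $(\dim V-1)/m$ under the root. When $\dim V=1$, one coordinate, drawn in proportion to the squared entries of a basis vector, gives the factor $2$. Note that $\Gamma_m\le4\big(\frac{m+1}{m+1-r}\big)^2$ and $\Gamma_{2r}\le12$.

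**Minimax Theorem.** We use the following form. The case of an infinite family follows from the finite case by compactness.

**Lemma 2.** *Consider a family of continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of the functions is nonpositive at some point, then all the functions are nonpositive at a common point.*

## 3 Problem Setup

Let $\mathcal Y$ be a finite label set containing a symbol $\mathsf u$ for "unseen". Let $\mathcal H$ be a class of predictors $\mathcal X\to\mathcal Y$ of graph dimension $d$. We encode labels by

$$\phi(y)=(\mathbf 1_y-\mathbf 1_{\mathsf u})/\sqrt2\in\mathbb R^{\mathcal Y}.$$

Then $\phi(\mathsf u)=0$, $\|\phi(y)\|\le1$, and $\|\phi(y)-\phi(y')\|^2=\mathbb 1[y\ne y']$.

**Uploading Stage.** Job $i\in[C]$ has a distribution $\mathcal D^i$. Each sample $(x,y)$ also has a *reference label* $\tilde y$, which is the label used in building the specification. There are three natural cases.

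1. Labels are job identities, so $\tilde y=y=i$. Then $\mathcal H$ is a class of job selectors, and the risk below is the 0-1 selector risk of Zhang et al. (2021).
2. The specification is built from the true labels, so $\tilde y=y$.
3. The specification describes only inputs, and $\tilde y=f_i(x)$ is the prediction of the uploaded model.

The *score* of $h$ on job $i$ is

$$a_i(h)=\mathbb E_{\mathcal D^i}\langle\phi(\tilde y),\phi(h(x))\rangle\in[0,1].$$

If $\tilde y\neq\mathsf u$ on job $i$, this is the average of $\Pr[h(x)=\tilde y]$ and $\Pr[h(x)\ne\mathsf u]$. The specification is a reduced set $\{(\beta_k,z_k,\tilde y_k)\}_k$ with real weights and possibly synthetic points. It gives the estimate $\hat a_i(h)=\sum_k\beta_k\langle\phi(\tilde y_k),\phi(h(z_k))\rangle$.

**Assumption 1** (specification accuracy). For a known $\Delta_0\ge0$, we have $|\hat a_i(h)-a_i(h)|\le\Delta_0$ for all $i\in[C]$ and $h\in\mathcal H$.

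How the reduced sets are constructed does not matter. By the VC bound, $O((d+1)/\Delta_0^2)$ points per job suffice. We write $\hat a(h)=(\hat a_1(h),\dots,\hat a_C(h))$. Let $r\in[C]$ be a known upper bound on the dimension of the span of the functions $\hat a_1,\dots,\hat a_C$. One can always take $r=C$.

**Deploying Stage.** The user's job follows the model of Zhang et al. (2021).

**Assumption 2** (unseen-job assumption). The user's distribution is

$$\mathcal D^{te}=\sum_{i=1}^Cw_i\mathcal D^i+w_{\mathsf u}\mathcal D^{\mathsf u},$$

where the weights are unknown, nonnegative and sum to one. Under $\mathcal D^{\mathsf u}$, the input distribution is arbitrary and $y=\tilde y=\mathsf u$.

With probabilities taken under $\mathcal D^{te}$, put

$$R(h)=\Pr[h(x)\ne y],\qquad R^*=\inf_{h\in\mathcal H}R(h),\qquad\epsilon=\Pr[\tilde y\ne y].$$

Thus $\epsilon=0$ in the first two cases above. In the third, $\epsilon$ is at most the largest error of a model on its own job.

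The user sees the inputs $x_1,\dots,x_n$ of $n\ge2$ i.i.d. samples from $\mathcal D^{te}$. She may request $y_j$ for at most $m$ indices $j$. For a sufficiently large absolute constant $c_0$, we set

$$\Delta=\Delta_0+c_0\sqrt{(d+\log n)/n}.$$

Our upper bounds are stated for $\Delta\le1$. The specifications are fixed, and expectations are over the user's sample and her own randomness.

## 4 Our Approach

The approach first builds linear features without using any label. It then spends the whole budget on regression with these features. It never needs to identify the mixture proportions.

### 4.1 Desired Linearization

In $\mathbb R^{n|\mathcal Y|}$, define

$$b=\tfrac1{\sqrt n}\big(\phi(y_j)\big)_{j\le n},\qquad\tilde b=\tfrac1{\sqrt n}\big(\phi(\tilde y_j)\big)_{j\le n},\qquad e_h=\tfrac1{\sqrt n}\big(\phi(h(x_j))\big)_{j\le n}.$$

These vectors have norm at most one, and the empirical risk is $\hat R(h)=\|b-e_h\|^2$. The user knows every $e_h$. She can read any coordinate of $b$ at the cost of one label. Since $\phi(\mathsf u)=0$, the unseen job contributes nothing to the inner products with $\tilde b$.

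**Proposition 1.** *Under Assumptions 1 and 2, let $w=(w_1,\dots,w_C)$. With probability at least $1-1/n$, every $h\in\mathcal H$ satisfies $|\hat R(h)-R(h)|\le\Delta$ and*

$$|\langle\tilde b,e_h\rangle-\langle w,\hat a(h)\rangle|\le\Delta.\tag{1}$$

Call an encoded labeling $\tilde b$ of $x_1,\dots,x_n$ *plausible* if there is some $w\in\mathbb R^C$ for which (1) holds for all $h$. The user knows the set of plausible vectors. This set need not be close to any low-dimensional subspace, so we ask for the following weaker structure.

**Definition 1.** Let $\alpha\in(0,1]$ and $\eta>0$. An *$(\alpha,\eta)$-linearization* for $\tilde b$ consists of a random subspace $V$ of dimension at most $r$ and a fixed matrix $L$ with $\|L\|\le1$ and $\|L\|_F^2\le5r$, such that for all $h\in\mathcal H$,

$$\mathbb E\operatorname{dist}(\tilde b,V)^2\le4\|\tilde b-e_h\|^2+4\eta,\tag{2}$$

$$|\langle\tilde b-L\tilde b,e_h\rangle|\le\alpha\|\tilde b-e_h\|^2+4\eta/\alpha.\tag{3}$$

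Condition (2) says that linear prediction in $V$ is as good as the best predictor in $\mathcal H$, up to a constant factor and an additive term. Condition (3) says that $L\tilde b$ suffices for comparing good predictors. The bound on $\|L\|_F$ makes $L\tilde b$ cheap to estimate.

### 4.2 Linearization from Specifications

The following is our main technical result.

**Proposition 2.** *For every $\alpha\in(0,1]$, there is a single pair $(V,L)$ that is an $(\alpha,3\sqrt r\Delta)$-linearization for every plausible vector. The matrix $L$ and the law of $V$ are determined by $\mathcal H$, the specifications, the unlabeled inputs and the parameters $r,\alpha,\Delta$.*

The idea is as follows. The inner products between plausible vectors and predictors form a matrix that is entrywise close to rank $r$. On the kernel of the low-rank approximation, combinations of labelings are almost orthogonal to the corresponding combinations of predictors. If each predictor fits its labeling well, these combinations are also close to each other. Two vectors that are both close and almost orthogonal must be short. Hence little is left outside $r$ directions, which gives (2). A regularized second step gives (3).

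### 4.3 Efficient Linearization

Proposition 2 rests on the minimax theorem and gives no efficient procedure. Suppose now that the user has a *cost-sensitive ERM oracle*. Given finitely many points, and a real cost for each point and label, the oracle returns a predictor in $\mathcal H$ of least total cost.

Maintain a list $h_1,\dots,h_T$, initially empty, and define

$$q(v,\omega)=\|v\|^2+\|\omega\|^2+\sum_{k=1}^T\big(\langle v,e_{h_k}\rangle-\langle\omega,\hat a(h_k)\rangle\big)^2,\qquad \omega\in\mathbb R^C.$$

Define matrices $\Psi,M$ and vectors $g(h)\in\mathbb R^C$ by

$$\Psi\omega=\arg\min_vq(v,\omega),\qquad\omega^\top M\omega=\min_vq(v,\omega),\qquad g(h)=\Psi^\top e_h-\hat a(h),$$

where $M$ is symmetric. While some coordinate of $M^{-1/2}g(h)$ exceeds $\sqrt\Delta$ in absolute value for some $h$, append that $h$ to the list. Each coordinate is a sum of costs on the user's inputs and the reduced sets, so one search takes $2C$ oracle calls.

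On termination, let $E$ be the matrix with columns $e_{h_1},\dots,e_{h_T}$, and output

$$V=\operatorname{range}\Psi,\qquad L=\Pi_V(I+EE^\top)^{-1}EE^\top.$$

**Proposition 3.** *Let $\ell=\log(2C/\Delta)$. The procedure stops with $T=O(C\ell/\Delta)$. If $C\Delta\ell\le1$, its output is an $(\alpha,c\sqrt{C\Delta\ell})$-linearization, for every $\alpha\in(0,1]$, for every encoded labeling $\tilde b$ that satisfies (1) with some $\|w\|\le1$.*

### 4.4 A Summary of Deploying Approach

1. Compute a linearization $(V,L)$.
2. Apply Lemma 1 to $V$ with $m_1$ labels, obtaining $v_0$.
3. In the *basic version*, put $v=v_0$. In the *refined version*, draw $m_2$ independent coordinates $s_k$ with probabilities $p_s=\|L\mathbf 1_s\|^2/\|L\|_F^2$, and put
$$v=Lv_0+\frac1{m_2}\sum_{k=1}^{m_2}\frac{(b-v_0)_{s_k}}{p_{s_k}}\,L\mathbf 1_{s_k}.$$
If $L=0$, the refined version puts $v=0$.
4. Return $\hat h\in\arg\min_{h\in\mathcal H}\|v-e_h\|^2$. This is one cost-sensitive ERM call.

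Neither sampling step depends on an observed label, so all requests can be sent in one batch.

**Proposition 4.** *Fix the sample and an $(\alpha,\eta)$-linearization for $\tilde b$. Let $\rho=\min_h\hat R(h)$ and $\hat\epsilon=\|b-\tilde b\|^2$.*

*(a) The basic version with $m_1\ge r$ satisfies $\mathbb E\hat R(\hat h)\le c\,\Gamma_{m_1}(\rho+\hat\epsilon+\eta)$.*

*(b) If $\alpha\le1/8$, the refined version with $m_1=2r$ and $m_2=\lceil r/\alpha^2\rceil$ satisfies $\mathbb E\hat R(\hat h)\le(1+c\alpha)\rho+c(\hat\epsilon+\eta)/\alpha$.*

## 5 Theoretical Analysis

This section gives the risk bounds and the lower bounds. Their proofs are in Appendices A and B, respectively.

### 5.1 Risk Bounds under a Label Budget

**Theorem 1.** *Under Assumptions 1 and 2, the user can request at most $m$ labels in one batch and return $\hat h\in\mathcal H$ with the following guarantees.*

*(a) If $m\ge r$, then*
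$$\mathbb E\,R(\hat h)\le c\Big(\frac{m+1}{m+1-r}\Big)^2\big(R^*+\epsilon+\sqrt r\,\Delta\big).$$

*(b) If $\alpha\in(0,1]$ and $m\ge cr/\alpha^2$, then*
$$\mathbb E\,R(\hat h)\le(1+\alpha)R^*+\frac c\alpha\big(\epsilon+\sqrt r\,\Delta\big).$$

The user does not need to know $R^*$, $\epsilon$ or the proportions. The dimension $d$ enters only through $\Delta$, so it is paid for by unlabeled data and by the specifications.

**Theorem 2.** *Under the same assumptions, and given a cost-sensitive ERM oracle for $\mathcal H$, both bounds of Theorem 1 can be attained with $\sqrt r\Delta$ replaced by $\sqrt{C\Delta\log(2C/\Delta)}$, using $O(C^2\Delta^{-1}\log(2C/\Delta))$ oracle calls. The remaining computation takes time polynomial in $n,m,|\mathcal Y|,C,1/\Delta$ and the specification sizes, in real arithmetic.*

**Remark 1** (large markets). Let $I\subseteq[C]$ be a nonempty shortlist chosen independently of the $n$ samples. Give all jobs outside $I$ the reference label $\mathsf u$. The theorems then hold with $|I|$ in place of $C$, and $\epsilon$ increases by at most $\sum_{i\notin I}w_i$. Held-out unlabeled data can guide this choice without separability, because $w_i\mathcal D^i_X(A)\le\mathcal D^{te}_X(A)$ for every set $A$. Similarly, the proofs use only $\tilde y=\mathsf u$ on the unseen job. Allowing arbitrary true labels there adds at most $w_{\mathsf u}$ to $\epsilon$.

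**Remark 2** (kernel specifications). A reduced kernel mean embedding (Wu et al. 2020) need not satisfy Assumption 1 with small $\Delta_0$ for the 0-1 loss. It does control the scores for the one-versus-rest square loss of Zhang et al. (2021). For a vector-valued selector $\mathbf g$, that loss equals $2\|\phi(i)-(\mathbf g(x)-\tau)/\sqrt8\|^2$, where $\tau$ is the $\pm1$ code of $\mathsf u$. The corresponding score is $(2+\langle\mu_i,g_i-g_{\mathsf u}\rangle)/4$, where $\mu_i$ is the mean embedding of job $i$. If each component of $\mathbf g$ has RKHS norm at most $B$, an approximate embedding $\tilde\mu_i$ gives this score within $B\|\tilde\mu_i-\mu_i\|/2$. Propositions 2 and 4 hold for any compact set of vectors $e_h$, so they also apply to this empirical surrogate risk.

The user can spend further labels on learning the unseen job itself. Suppose that $\mathsf u$ stands for a finite set of new classes, disjoint from the labels of the uploaded jobs, and that the annotator reveals the class. Let $\mathcal H_{\mathsf u}$ be a class of predictors for the new classes, with graph dimension $d_{\mathsf u}\ge1$ and best error $R^*_{\mathsf u}$ on the unseen job.

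**Corollary 1.** *Under Assumptions 1 and 2, compute $\hat h$ with $2r$ labels. On the region $\{\hat h=\mathsf u\}$, predict by ERM over $\mathcal H_{\mathsf u}$ on $m'\ge2$ fresh labeled samples from that region. The expected error of the combined predictor on the full label set is at most*

$$c\Big(R^*+w_{\mathsf u}R^*_{\mathsf u}+\epsilon+\sqrt r\,\Delta+\frac{w_{\mathsf u}d_{\mathsf u}\log m'}{m'}\Big).$$

Thus, after a fixed cost of $2r$ labels, the usual estimation term is multiplied by the unseen mass $w_{\mathsf u}$.

### 5.2 Lower Bounds

**Theorem 3.** *Fix any $n$ and any learner that requests at most $m$ labels. The learner may know $\mathcal D^{te}_X$, query adaptively, and return a predictor outside $\mathcal H$. In each case below, there is an instance with $C$ learnwares, $\mathcal Y=\{1,\mathsf u\}$, $\epsilon=0$ and $d\le C$ that satisfies Assumptions 1 and 2 and has the stated properties.*

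*(a) If $m<C$, then $\Delta_0=0$, $R^*=0$ and $\mathbb E\,R(\hat h)\ge(C-m)/(2C)$.*

*(b) If $m\ge C$, then $\Delta_0=0$, $R^*\ge3/8$ and $\mathbb E\,R(\hat h)\ge\big(1+\frac18\sqrt{C/m}\big)R^*$.*

*(c) Let $C=q^2$ for a prime power $q$, let $2\le t\le q$ be an integer, and let $m\le C^{t/2}/4$. For any prescribed $0<\Delta_0\le(t-1)/(q^t(q-1))$, the instance has $d=1$, $R^*=0$ and*
$$\mathbb E\,R(\hat h)\ge\frac{\sqrt C-1}{2(t-1)}\,\Delta_0.$$

As $n\to\infty$, we have $\Delta\to\Delta_0$. Part (a) therefore shows that the threshold $m\ge C$ in Theorem 1(a) is exact. Parts (a) and (b) show that the budget in Theorem 1(b) has the optimal order. Part (c) shows that, for fixed $\alpha$, the term $\sqrt C\Delta_0$ has the optimal order for every polynomial budget.

**Remark 3.** The same ratio as in (b) holds for arbitrarily small positive $R^*$: add a heavy input whose label is always $\mathsf u$. We do not know whether the factor $1/\alpha$ in Theorem 1(b) is necessary. We also do not claim that the dependence on $n$, or the ratio near $m=C$, is optimal.

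## 6 Related Work and Discussion

**Related Topics.** Wu et al. (2020) reuse learnwares when the market covers the user's job, and Zhang et al. (2021) add the unseen job. Label-free methods for such problems rely on irreducibility or separability conditions (Blanchard, Lee, and Scott 2010; Ramaswamy, Scott, and Tewari 2016; Garg, Balakrishnan, and Lipton 2022). Our results quantify the labels that replace these conditions.

The closest result with target labels is due to Mansour et al. (2021). For a target near a mixture of $C$ sources, they obtain the additive penalty $\tilde O(\sqrt{C/m})$ from random labels, with a nearly matching lower bound. Theorem 1 covers mixtures of sources, by taking $w_{\mathsf u}=0$, and makes the penalty proportional to $R^*$. The price is that we need unlabeled target data and the right to choose queries, and that the source error is amplified.

In general active learning, label bounds depend on the dimension of the class, and also on its disagreement structure or the target error (Dasgupta 2005; Hanneke 2025). The same is true of the bounds of Mansouri, Zilles, and Ben-David (2026) for active positive-unlabeled learning, which use a different feedback model. Cohen-Addad et al. (2026) exploit low rank in a given data representation. Here no representation is given, and only the scores have low rank.

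**Related Techniques.** Proposition 1 is a form of risk rewriting (du Plessis, Niu, and Sugiyama 2014; Zhang et al. 2021). Regression with a linear number of labels is due to Chen and Price (2019), and the version with minimal oversampling to Dolbeault and Chkifa (2023). Both build on Batson, Spielman, and Srivastava (2009). The procedure in Section 4.3 combines the search for violated tests used in multicalibration (Hébert-Johnson et al. 2018) with the determinant potential used in linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011).

Theorem 3(a,b) adapts standard arguments (Kääriäinen 2006; Beygelzimer, Dasgupta, and Langford 2009). Square-root amplification of uniform error is known for misspecified linear bandits (Lattimore, Szepesvári, and Weisz 2020). Theorem 3(c) exhibits the same effect for mixtures, using the polynomial designs of Nisan and Wigderson (1994). Our contribution is the linearization in Propositions 2 and 3, and the label complexity that follows from it.

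## 7 Conclusion

This paper determines the worst-case label cost of reusing learnwares in the presence of an unseen job. Under the mixture assumption, $\Theta(C/\alpha^2)$ labels are necessary and sufficient for a $(1+\alpha)$-approximation in expectation, up to an additive error from the specifications and the unlabeled sample. No separability is needed. An open issue is to attain the additive term $\sqrt C\Delta$ with an oracle-efficient procedure.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

For all labels $y,y'$,

$$2\langle\phi(y),\phi(y')\rangle=\mathbb 1[y=y']-\mathbb 1[y'=\mathsf u]+\mathbb 1[y\ne\mathsf u].$$

Hence $2\langle\tilde b,e_h\rangle$ is a signed sum of the empirical frequencies of $\{h(x)=\tilde y\}$, $\{h(x)=\mathsf u\}$ and $\{\tilde y\ne\mathsf u\}$. Each of these families has VC dimension at most $d$, as does the family $\{h(x)\ne y\}$. Since $\phi(\mathsf u)=0$, we have $\mathbb E\langle\tilde b,e_h\rangle=\sum_iw_ia_i(h)$. Apply the VC bound to the four families with $\delta=1/(4n)$. Replacing $a_i$ by $\hat a_i$ costs at most $\Delta_0\sum_iw_i\le\Delta_0$. ∎

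### A.2 Proof of Proposition 2

Put $\eta=3\sqrt r\Delta$, so that $(1+\sqrt{3r})\Delta\le\eta$. In view of Lemma 2, we first consider a finite convex combination of constraints.

Take plausible vectors $b_j$ with witnesses $\omega_j\in\mathbb R^C$, predictors $h_j$, and probabilities $\pi_j$, for $j\in[J]$. Write $e_j=e_{h_j}$. Let $X$ and $Y$ have columns $\sqrt{\pi_j}\,b_j$ and $\sqrt{\pi_j}\,e_j$, and put

$$\sigma=\|X-Y\|_F^2=\sum_j\pi_j\|b_j-e_j\|^2.$$

By (1), $X^\top Y=A+F$, where $A_{jk}=\sqrt{\pi_j\pi_k}\,\langle\omega_j,\hat a(h_k)\rangle$ and $|F_{jk}|\le\sqrt{\pi_j\pi_k}\,\Delta$. Therefore

$$\operatorname{rank}A\le r,\qquad\|F\|_F\le\Delta,\qquad\sum_j|F_{jj}|\le\Delta.$$

**Step 1: the subspace.** Let $P$ be the orthogonal projector onto $(\ker A)^\perp$, and let $Q=I-P$. Since $AQ=0$ and $\|P\|_F\le\sqrt r$,

$$\langle XQ,YQ\rangle_F=\operatorname{tr}(X^\top YQ)=\operatorname{tr}F-\operatorname{tr}(FP)\le\Delta+\sqrt r\Delta\le\eta.$$

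It follows that

$$\|XQ\|_F^2+\|YQ\|_F^2=\|(X-Y)Q\|_F^2+2\langle XQ,YQ\rangle_F\le\sigma+2\eta.\tag{4}$$

The subspace $W=\operatorname{range}(XP)$ has dimension at most $r$, and

$$\sum_j\pi_j\operatorname{dist}(b_j,W)^2=\|(I-\Pi_W)XQ\|_F^2\le\sigma+2\eta.$$

Apply Lemma 2 on the convex hull of the orthogonal projectors of rank at most $r$, which is compact. Use the affine functions

$$K\mapsto\langle\tilde b,(I-K)\tilde b\rangle-\|\tilde b-e_h\|^2-2\eta,$$

indexed by plausible $\tilde b$ and $h\in\mathcal H$. The resulting $K$ equals $\mathbb E\,\Pi_V$ for a random subspace $V$ of dimension at most $r$. This proves (2).

**Step 2: removing the large part.** Return to the finite combination. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(XP)+\operatorname{range}(YP)$, so that $\operatorname{rank}\Pi\le2r$. Put $X_1=(I-\Pi)X$ and $Y_1=(I-\Pi)Y$. By (4),

$$\|X_1\|_F^2+\|Y_1\|_F^2\le\sigma+2\eta.\tag{5}$$

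Moreover $X_1^\top Y_1=A_1+F$, where $A_1=A-X^\top\Pi Y$ has rank at most $3r$.

**Step 3: the matrix.** Let $\lambda=\Delta/\sqrt{3r}$ and $G=Y_1^\top Y_1+\lambda I$. Give $\mathbb R^J$ the inner product defined by $G$. In this inner product, let the columns of $Z$ be an orthonormal basis of the orthogonal complement of $\ker A_1$. There are at most $3r$ columns. With $U=Y_1Z$,

$$U^\top U+\lambda Z^\top Z=Z^\top GZ=I,\qquad\text{so}\qquad\|U\|\le1,\quad\|Z\|\le\lambda^{-1/2}.$$

Set $L=\Pi+UU^\top$. Since $\Pi U=0$, we have $0\preceq L\preceq I$ and $\operatorname{tr}L\le5r$.

The matrix

$$\Omega=I-ZZ^\top G=I-ZU^\top Y_1-\lambda ZZ^\top$$

is a projector onto $\ker A_1$. Hence $X_1^\top Y_1\Omega=F\Omega$. Expanding both sides gives

$$\begin{aligned}X^\top(I-L)Y&=X_1^\top Y_1-X_1^\top UU^\top Y_1\\&=\lambda X_1^\top UZ^\top+F-FZU^\top Y_1-\lambda FZZ^\top.\end{aligned}$$

We bound the sum of the absolute diagonal entries of each of the four terms. By Cauchy–Schwarz, $\sum_j|(BB')_{jj}|\le\|B\|_F\|B'\|_F$ whenever $BB'$ is square. Also $\|Z\|_F\le\sqrt{3r/\lambda}$ and $\|\lambda ZZ^\top\|_F\le\sqrt{3r}$. Thus

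$$\sum_j\pi_j|\langle b_j,(I-L)e_j\rangle|\le\sqrt{3r\lambda}\,\|X_1\|_F+\Delta+\frac\Delta{\sqrt\lambda}\|Y_1\|_F+\sqrt{3r}\,\Delta.$$

By the choice of $\lambda$, we have $\sqrt{3r\lambda}=\Delta/\sqrt\lambda=(\sqrt{3r}\Delta)^{1/2}\le\sqrt\eta$. Using (5), the right-hand side is at most

$$\sqrt{2\eta(\sigma+2\eta)}+\eta\le\alpha(\sigma+2\eta)+\frac\eta{2\alpha}+\eta\le\alpha\sigma+\frac{4\eta}\alpha.$$

Finally, apply Lemma 2 on the compact convex set of symmetric matrices with $0\preceq L\preceq I$ and $\operatorname{tr}L\le5r$. Use the convex functions

$$L\mapsto|\langle\tilde b,(I-L)e_h\rangle|-\alpha\|\tilde b-e_h\|^2-4\eta/\alpha.$$

This gives one $L$ that satisfies (3) for all plausible $\tilde b$ and all $h$. It has $\|L\|\le1$ and $\|L\|_F^2\le\operatorname{tr}L\le5r$. ∎

### A.3 Proof of Proposition 3

**Termination.** At every stage,

$$q(v,\omega)=\omega^\top M\omega+(v-\Psi\omega)^\top(I+EE^\top)(v-\Psi\omega).$$

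Suppose that $h$ is appended, and write $g=g(h)$. Substituting $\xi=v-\Psi\omega$ and using $\|e_h\|\le1$, the new matrix $M'$ satisfies

$$\omega^\top M'\omega\ge\omega^\top M\omega+\min_\xi\big\{\|\xi\|^2+(\langle g,\omega\rangle+\langle\xi,e_h\rangle)^2\big\}\ge\omega^\top M\omega+\tfrac12\langle g,\omega\rangle^2.$$

Since $g^\top M^{-1}g>\Delta$, we get $\det M'\ge(1+\Delta/2)\det M$. Initially $M=I$.

Taking $v=0$ shows that $M\preceq I+\sum_k\hat a(h_k)\hat a(h_k)^\top$. Since $|\hat a_i(h)|\le2$, we have $\operatorname{tr}M\le C(1+4T)$, and so $\det M\le(1+4T)^C$. Therefore $T\log(1+\Delta/2)\le C\log(1+4T)$, which gives $T=O(C\ell/\Delta)$.

**Accuracy.** Let $A$ have rows $\hat a(h_k)^\top$. Then $\Psi=(I+EE^\top)^{-1}EA$ has rank at most $r$. Thus $\dim V\le r$, $\|L\|\le1$ and $\|L\|_F^2\le r$.

Let $(\tilde b,w)$ satisfy (1) with $\|w\|\le1$. Then $w^\top Mw\le q(\tilde b,w)\le2+T\Delta^2$. By the stopping rule, for every $h$,

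$$|\langle g(h),w\rangle|\le\|M^{-1/2}g(h)\|\,\|M^{1/2}w\|\le\sqrt{C\Delta(2+T\Delta^2)}.$$

We have $\Psi w\in V$ and $\|(I+EE^\top)^{-1}E\|\le1/2$. Hence

$$\|L\tilde b-\Psi w\|\le\|(I+EE^\top)^{-1}E(E^\top\tilde b-Aw)\|\le\sqrt T\Delta/2.$$

Now use the identity

$$\langle\tilde b-L\tilde b,e_h\rangle=\big(\langle\tilde b,e_h\rangle-\langle w,\hat a(h)\rangle\big)-\langle g(h),w\rangle+\langle\Psi w-L\tilde b,e_h\rangle.$$

Its absolute value is at most

$$\eta:=\Delta+\sqrt{C\Delta(2+T\Delta^2)}+\sqrt T\Delta/2,$$

which is $O(\sqrt{C\Delta\ell})$ when $C\Delta\ell\le1$. This proves (3).

For (2), let $\xi=\tilde b-L\tilde b$. Since $\|L\tilde b\|\le\|\tilde b\|$,

$$\|\xi\|^2\le2\langle\xi,\tilde b\rangle\le2\eta+2\|\xi\|\|\tilde b-e_h\|\le2\eta+\tfrac12\|\xi\|^2+2\|\tilde b-e_h\|^2.$$

As $L\tilde b\in V$, we obtain $\operatorname{dist}(\tilde b,V)^2\le\|\xi\|^2\le4\eta+4\|\tilde b-e_h\|^2$. ∎

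### A.4 Proof of Proposition 4

Let $e^*$ be the vector of a predictor attaining $\rho$. Put $\hat e=e_{\hat h}$ and $S=\rho+\hat\epsilon+\eta$. We have $\|\tilde b-e^*\|^2\le2\rho+2\hat\epsilon$. By (2),

$$\mathbb E\operatorname{dist}(b,V)^2\le2\hat\epsilon+2\,\mathbb E\operatorname{dist}(\tilde b,V)^2\le18S.$$

Applying Lemma 1 conditionally on $V$ gives

$$\mathbb E\|b-v_0\|^2\le18(1+\Gamma_{m_1})S.\tag{6}$$

**Part (a).** Since $\|v_0-\hat e\|\le\|v_0-e^*\|$, we have $\|b-\hat e\|\le2\|b-v_0\|+\sqrt\rho$. Square this inequality and use (6).

**Part (b).** Conditionally on $v_0$, the vector $v$ has mean $Lb$. Its variance is at most

$$\frac1{m_2}\sum_{s:\,p_s>0}\frac{(b-v_0)_s^2\,\|L\mathbf 1_s\|^2}{p_s}\le\frac{\|L\|_F^2}{m_2}\|b-v_0\|^2\le5\alpha^2\|b-v_0\|^2.$$

By (6), $\Gamma_{2r}\le12$ and $\|L\|\le1$,

$$\mathbb E\|v-L\tilde b\|^2\le c\alpha^2S+2\hat\epsilon.\tag{7}$$

Write $\hat\gamma=\|\tilde b-\hat e\|^2$ and $\gamma^*=\|\tilde b-e^*\|^2$. Since $\|v-\hat e\|\le\|v-e^*\|$,

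$$\hat\gamma-\gamma^*\le2\langle\tilde b-v,e^*-\hat e\rangle=2\langle\tilde b-L\tilde b,e^*-\hat e\rangle+2\langle L\tilde b-v,e^*-\hat e\rangle.$$

Condition (3) holds for all predictors at once, so the first term is at most $2\alpha(\hat\gamma+\gamma^*)+16\eta/\alpha$. The second term is at most

$$\alpha\|e^*-\hat e\|^2+\|v-L\tilde b\|^2/\alpha\le2\alpha(\hat\gamma+\gamma^*)+\|v-L\tilde b\|^2/\alpha.$$

Rearranging and using $\alpha\le1/8$,

$$\hat\gamma\le(1+16\alpha)\gamma^*+\frac2\alpha\big(16\eta+\|v-L\tilde b\|^2\big).$$

Finally,

$$\hat R(\hat h)\le(1+\alpha)\hat\gamma+(1+1/\alpha)\hat\epsilon,\qquad\gamma^*\le(1+\alpha)\rho+(1+1/\alpha)\hat\epsilon.$$

Combining these inequalities with (7) proves the claim. ∎

### A.5 Proofs of Theorems 1 and 2

On the event of Proposition 1, the vector $\tilde b$ is plausible and $R(\hat h)\le\hat R(\hat h)+\Delta$. Conditionally on the sample, apply Propositions 2 and 4 with $\eta=3\sqrt r\Delta$. The resulting bounds are nonnegative affine functions of $\rho$ and $\hat\epsilon$, and we have $\mathbb E\rho\le R^*$ and $\mathbb E\hat\epsilon=\epsilon$. The complementary event contributes at most $1/n\le\Delta$ to the risk.

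For Theorem 1(a), take $m_1=m$ and use the bound on $\Gamma_m$. For Theorem 1(b), run the refined version with $\alpha$ divided by a sufficiently large absolute constant.

For Theorem 2, use Proposition 3 in place of Proposition 2. The true weights satisfy $\|w\|\le1$. If $C\Delta\ell>1$, the claimed risk bounds are trivial. The number of oracle calls is at most $2C(T+1)+1$, and the other steps are sampling and linear algebra. ∎

### A.6 Proof of Corollary 1

Condition on $\hat h$. Let $\nu=\Pr[\hat h(x)=\mathsf u]$, so that $\nu\le w_{\mathsf u}+R(\hat h)$. Split $R(\hat h)=R_{\rm in}+R_{\rm out}$ according to whether $\hat h(x)=\mathsf u$.

Outside the rejected region, the combined predictor has error mass $R_{\rm out}$. Inside it, the best error mass over $\mathcal H_{\mathsf u}$ is at most $w_{\mathsf u}R^*_{\mathsf u}+R_{\rm in}$. If $\nu>0$, apply the ERM bound to the conditional distribution on this region. If $\nu=0$, the second stage is unnecessary. In both cases the total expected error is at most

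$$R_{\rm out}+2(w_{\mathsf u}R^*_{\mathsf u}+R_{\rm in})+\nu\min\Big\{1,\frac{cd_{\mathsf u}\log m'}{m'}\Big\}\le3R(\hat h)+2w_{\mathsf u}R^*_{\mathsf u}+\frac{cw_{\mathsf u}d_{\mathsf u}\log m'}{m'}.$$

Now apply Theorem 1(a) with $m=2r$. ∎

## Appendix B: Proof of Theorem 3

Within each family below, all instances have the same class, specifications and input marginal. The unlabeled sample therefore carries no information about the instance. We may assume that each query selects any input and returns a fresh label from its conditional distribution, since this can only help the learner.

### B.1 Parts (a) and (b)

Let $\mathcal X=[C]$, and let $\mathcal H$ contain all maps to $\{1,\mathsf u\}$. Job $i$ is the point mass at $(i,1)$, and its specification is exact. For $\theta\in(0,1]$ and $\sigma\in\{\pm1\}^C$, let the user's marginal be uniform, with

$$\Pr[y=1\mid x=i]=(1+\theta\sigma_i)/2.$$

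Assumption 2 holds with $w_i=(1+\theta\sigma_i)/(2C)$, the remaining mass forming the unseen job. We have $R^*=(1-\theta)/2$. Draw $\sigma$ uniformly.

For (a), take $\theta=1$. At least $C-m$ inputs are never queried. Given the transcript, their labels are uniform. Hence the expected risk is at least $(C-m)/(2C)$.

For (b), take $\theta=\frac14\sqrt{C/m}\le\frac14$. Let $\mathbb P_\sigma$ be the law of the transcript, let $N_i$ count the queries at $i$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. The chain rule gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})=\mathbb E_\sigma[N_i]\,\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2\,\mathbb E_\sigma[N_i].$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ over $\sigma$ and $i$ is at most $\sqrt{2\theta^2m/C}\le1/2$. So the learner disagrees with the Bayes predictor on at least a quarter of the inputs in expectation. Its expected excess risk is at least $\theta/4\ge\frac18\sqrt{C/m}\,R^*$. ∎

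### B.2 Part (c)

**The market.** Let $\mathcal X$ be the set of the $J=q^t$ polynomials of degree less than $t$ over $\mathbb F_q$. Index the learnwares by the points of $\mathbb F_q^2$. For $j\in\mathcal X$, let $S_j\subset\mathbb F_q^2$ be the graph of $j$, and put $c_{jk}=|S_j\cap S_k|$. Then $c_{jj}=q$, and $c_{jk}\le t-1$ for $k\ne j$.

Let $\mathcal H=\{h_j:j\in\mathcal X\}$, where $h_j$ predicts $\mathsf u$ at $j$ and $1$ elsewhere. This class has graph dimension one. All uploaded jobs have label $1$, so a job with marginal $P_i$ has scores $a_i(h_k)=1-P_i(k)$.

The specification of learnware $i$ is the uniform distribution $\hat P_i$ on the $J(1-1/q)$ polynomials whose graphs miss $i$. The average of these distributions over $i\in S_j$ is

$$\bar P_j(k)=\frac{q-c_{jk}}{J(q-1)}.$$

**The instances.** Let $U_j$ be uniform on $\mathcal X\setminus\{j\}$. In instance $j$, the true marginal of job $i$ is

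$$P_i=\begin{cases}\hat P_i+U_j-\bar P_j,&i\in S_j,\\ \hat P_i,&i\notin S_j.\end{cases}$$

Each $P_i$ has total mass one. We check nonnegativity at an input $k$ for $i\in S_j$.

- If $k=j$, all three terms vanish.
- If $k\ne j$ and $c_{jk}\ge1$, then $\bar P_j(k)\le1/J\le U_j(k)$.
- If $c_{jk}=0$, then $i\notin S_k$, so $\hat P_i(k)=\bar P_j(k)$.

For $k\ne j$,

$$|U_j(k)-\bar P_j(k)|=\Big|\frac1{J(J-1)}+\frac{c_{jk}-1}{J(q-1)}\Big|\le\frac{t-1}{J(q-1)}=:\Delta_*.$$

Thus Assumption 1 holds with accuracy $\Delta_*$.

Give each job in $S_j$ weight $(1-1/J)/q$, and give the other uploaded jobs weight zero. Let the unseen job be the point mass at $(j,\mathsf u)$, with weight $1/J$. The average of $P_i$ over $i\in S_j$ is $U_j$. Hence the user's marginal is uniform, her labels are given by $h_j$, and $R^*=0$.

**The risk.** Draw $j$ uniformly and fix the learner's randomness. If every query is answered by $1$, the learner queries at most $m$ inputs and returns a fixed predictor. It returns this predictor in every instance $j$ that is not among those inputs. The predictor equals $h_j$ for at most one $j$, and otherwise has risk at least $1/J$. Since $m\le J/4$ and $J\ge4$, the expected risk is at least

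$$\frac{J-m-1}{J^2}\ge\frac1{2J}=\frac{q-1}{2(t-1)}\,\Delta_*.$$

**Smaller errors.** Let $p=\Delta_0/\Delta_*\le1$. Add an input $x_0$ at which the label and all predictors in $\mathcal H$ equal $1$. Put $p'=p(J-1)/(J-p)\le p$. Scale every uploaded job and every specification by $p'$, and place their remaining mass at $x_0$. Give the unseen job weight $p/J$, and each job in $S_j$ weight $(1-p/J)/q$.

The user's marginal now has mass $p/J$ at every polynomial, in every instance. The specification error is at most $p'\Delta_*\le\Delta_0$. The preceding argument gives expected risk at least

$$\frac p{2J}=\frac{\sqrt C-1}{2(t-1)}\,\Delta_0.\qquad∎$$
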